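\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{conjecture}{Conjecture}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\En}{\mathcal E}
\newcommand{\Ons}{\mathcal O}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Exact Optimum of Depth-$p$ QAOA on Transverse-Field Ising\\ and Superintegrable Chiral Potts Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The depth-$p$ Quantum Approximate Optimization Algorithm (QAOA) was recently proved to reach the ratio $(2p+1)/(2p+2)$ on the ring of disagrees. We show that this is one case of an exact formula valid for every transverse field $h$ and every number $N$ of states per site. The model is the Ising ring for $N=2$ and the superintegrable chiral Potts ring for $N\ge3$. On $n\ge 2p+2$ sites, the optimal energy is a Gauss--Lobatto quadrature of the dispersion relation, and for $h>0$ exactly $2^p$ angle sets attain it, modulo $\pi/2$. For $N=2$ this proves the degeneracy conjecture of Dreyer, Bejan and Granet and the depth laws they found numerically, including the critical error $\pi/(12p^2)$. At zero field and fixed $N$ the optimal residual energy is of order $p^{-2/N}$. We also show that the ground state of the antiferromagnetic Ising ring with $h>0$ is prepared exactly if and only if $p\ge\lfloor n/2\rfloor$. The proof combines the Onsager algebra with quantum signal processing.
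\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A variational circuit of fixed depth sees only a small part of a large system. The lowest energy it can reach therefore measures what can be built inside a light cone. This number is usually estimated by a numerical search over angles, which treats one depth at a time and does not certify that the minimum found is global.

One model has been solved at every depth. When Farhi, Goldstone and Gutmann (FGG) introduced QAOA \cite{FGG}, they predicted that $p$ layers cut a fraction $(2p+1)/(2p+2)$ of the edges of a long cycle, the \emph{ring of disagrees}. Kol, Ben-Shahar, Sulimany and Englund \cite{Kol} and, independently, Marwaha \cite{Marwaha} proved this using quantum signal processing (QSP). The target in that problem is classical. The same circuit is also a standard ansatz for the transverse-field Ising chain \cite{HoHsieh,DBG}, whose ground state is entangled and passes through a critical point.

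In this work we determine the optimum for the quantum target. For every real $h$ and every $n\ge2p+2$,
\begin{equation}\label{eq:ising}
 \min_{\bm\gamma,\bm\beta}\frac1n\Big\langle\sum_j\sigma^z_j\sigma^z_{j+1}-h\sum_j\sigma^x_j\Big\rangle
 =-\frac1{p+1}\Bigg[h+\sum_{\ell=1}^p\sqrt{1+h^2+2h\cos\frac{\ell\pi}{p+1}}\,\Bigg].
\end{equation}
The FGG ratio is the case $h=0$. Equation~\eqref{eq:ising} is in turn the case $N=2$ of a formula for a family of $N$-state rings, for which the Jordan--Wigner reduction of the earlier proofs is not available. For $h>0$ we also count the optimal angle sets. Unlike the proof in \cite{Kol}, ours has not been formalized in a proof assistant.

\section{QAOA and the ring in a field}\label{sec:review}

\subsection{The algorithm and the models}

Fix $N\ge2$ and place letters $s_j\in\{0,\dots,N-1\}$ on a ring of $n\ge3$ sites. Let $\omega=e^{2\pi i/N}$, and let $|f_\kappa\rangle=N^{-1/2}\sum_s\omega^{\kappa s}|s\rangle$, $0\le\kappa<N$, be the Fourier basis of one site. Define
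\begin{equation}
 C|s_1\cdots s_n\rangle=\#\{j:s_j>s_{j+1}\}\,|s_1\cdots s_n\rangle,\qquad
 R|f_{\kappa_1}\cdots f_{\kappa_n}\rangle=\frac{\kappa_1+\dots+\kappa_n}{N}\,|f_{\kappa_1}\cdots f_{\kappa_n}\rangle .
\end{equation}
Thus $C$ counts the \emph{descents} of a cyclic word. With $m=n(N-1)/N$, the cost, mixer and target Hamiltonians are
\begin{equation}\label{eq:model}
 H_C=2m-4C,\qquad B=2m-4R,\qquad H(h)=H_C-hB .
\end{equation}
For $N=2$, half of the disagreeing edges are descents, so $H_C=\sum_j\sigma^z_j\sigma^z_{j+1}$ and $B=\sum_j\sigma^x_j$. For $N\ge3$, $H(h)$ is the superintegrable chiral Potts chain of von Gehlen and Rittenberg \cite{vGR}, up to conventions of sign and scale.

The circuit starts from the uniform superposition $|\Omega\rangle=|f_0\rangle^{\otimes n}$ and produces
\begin{equation}\label{eq:state}
 |\bm\gamma,\bm\beta\rangle=e^{-i\beta_pB}e^{-i\gamma_pH_C}\cdots e^{-i\beta_1B}e^{-i\gamma_1H_C}|\Omega\rangle .
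\end{equation}
We study the normalized optimum
\begin{equation}
 \En_p^*(h)=\frac1{2m}\min_{\bm\gamma,\bm\beta}\langle\bm\gamma,\bm\beta|H(h)|\bm\gamma,\bm\beta\rangle ,
\end{equation}
which for $N=2$ is the energy per site. The energy has period $\pi/2$ in each angle (see Lemma~\ref{lem:reduction}), and we always count angle sets modulo this period.

\subsection{Earlier results and the open gap}

The results reviewed here all concern $N=2$. Wang \emph{et al.}\ \cite{Wang} decomposed the circuit into independent pseudospins. Mbeng, Fazio and Santoro \cite{MFS} obtained the FGG value as a bound at $h=0$ by closing the light cone into a frustrated ring of $2p+2$ spins. References \cite{Kol,Marwaha} showed that the bound is attained. Reference \cite{Kol} also traced the $2^p$ optima observed in \cite{MFS} to the choice of a spectral factor, and \cite{Marwaha} also solved the short rings $n<2p+2$ at $h=0$.

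At nonzero field, the closest result is Jiang's recent proof \cite{Jiang} of a conjecture of Ho and Hsieh \cite{HoHsieh}: for even $n$, depth $n/2$ suffices to prepare the ground state. There the circuit sees the entire ring. The opposite regime, which is that of the FGG theorem, was studied numerically by Dreyer, Bejan and Granet (DBG) \cite{DBG}. They reported the first statement below as an observation and conjectured the second after checking it for $p\le5$.

\begin{conjecture}[DBG \cite{DBG}]\label{conj}
Consider the Ising ring with $h>0$ and $n\ge4p$.
\emph{(i)} Starting from $|+\rangle^{\otimes n}$, the optimal error in the energy per site is asymptotically proportional to $1/p$ for $h<1$, asymptotic to $\pi/(12p^2)$ at $h=1$, and exponentially small for $h>1$. Starting from an ordered state exchanges the two phases.
\emph{(ii)} There are $2^p$ optimal angle sets.
\end{conjecture}

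DBG use the ferromagnetic sign and state (ii) for the ordered initial state. Corollary~\ref{cor:ising} covers these variants.

\section{Main result}\label{sec:result}

Write $x=\cos k$ with $0\le k\le\pi$, and define the dispersion and a probability measure on $[-1,1]$ by
\begin{equation}\label{eq:mu}
 \eps(x)=\sqrt{1+h^2+2hx},\qquad
 \mu=\frac1{N-1}\sum_{j=1}^{N-1}\mu_{j/N},\qquad
 d\mu_a=\frac{\sin\pi a}{\pi}\,\tan^{2a-1}(k/2)\,dk .
\end{equation}
Under $\mu_a$ the variable $\sin^2(k/2)$ has the Beta$(a,1-a)$ distribution. The measure $\mu$ is even in $x$. It is the density of modes behind the known energy formulas for the chain \cite{Baxter,AMPT}, and we derive what we need about it below.

Let $q$ be the orthogonal polynomial of degree $p$ for $(1-x^2)\,d\mu$. Its zeros $x_1,\dots,x_p$ are simple and lie in $(-1,1)$. The \emph{Gauss--Lobatto rule} \cite{Gautschi} states that there are unique weights $\lambda,\lambda_1,\dots,\lambda_p$, all positive, such that
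\begin{equation}\label{eq:lobatto}
 \int f\,d\mu=\lambda\,[f(1)+f(-1)]+\sum_{\ell=1}^p\lambda_\ell f(x_\ell)
\end{equation}
for every polynomial $f$ of degree at most $2p+1$. The nodes and weights depend only on $N$ and $p$.

\begin{theorem}\label{thm:main}
Let $N\ge2$, $p\ge1$ and $n\ge2p+2$. For every real $h$,
\begin{equation}\label{eq:main}
 \En_p^*(h)=-2\lambda h-\sum_{\ell=1}^p\lambda_\ell\sqrt{1+h^2+2hx_\ell}\;.
\end{equation}
If $h>0$, exactly $2^p$ angle sets attain the minimum.
\end{theorem}

For $N=2$ we have $d\mu=dk/\pi$, and \eqref{eq:lobatto} is the trapezoidal rule in $k$. Then $x_\ell=\cos\frac{\ell\pi}{p+1}$, $\lambda_\ell=\frac1{p+1}$ and $\lambda=\frac1{2p+2}$, which gives \eqref{eq:ising}.

\begin{corollary}\label{cor:ising}
Let $N=2$ and $n\ge2p+2$, and let $\En_\infty(h)=-\frac1\pi\int_0^\pi\eps\,dk$ be the ground-state energy per site of the infinite chain. For fixed $h\ge0$, as $p\to\infty$,
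\begin{equation}\label{eq:laws}
 \En_p^*(h)-\En_\infty(h)=
 \begin{cases}
 \dfrac{1-h}{p+1}+O(h^{2p}), & h<1,\\[3mm]
 \dfrac4\pi-\dfrac1{p+1}\cot\dfrac{\pi}{4p+4}=\dfrac{\pi}{12(p+1)^2}+O(p^{-4}), & h=1,\\[3mm]
 (1+o(1))\sqrt{\dfrac{h^2-1}{\pi}}\;\dfrac{h^{-2p-2}}{(2p+2)^{3/2}}, & h>1.
 \end{cases}
\end{equation}
The optimum and the number of optimal angle sets are the same for the ferromagnet. If the ferromagnet starts from $|0\cdots0\rangle$, with the two generators exchanged in the circuit, then for $h>0$ the optimum is $h\,\En_p^*(1/h)$ and exactly $2^p$ angle sets attain it. In particular, Conjecture~\ref{conj} holds.
\end{corollary}

At $h=0$ the task is to maximize the number of descents. When $N$ divides $n$ the maximum is $m$, so the optimal approximation ratio is $r_p^*=\max\langle C\rangle/m$.

\begin{corollary}\label{cor:descents}
If $N$ divides $n$ and $n\ge2p+2$, then $r_p^*=1-\lambda$. For fixed $N$, $\lambda=\Theta(p^{-2/N})$ as $p\to\infty$.
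\end{corollary}

The FGG constant $1/(2p+2)$ is thus the endpoint weight of a quadrature rule. Our last result treats the Ising rings that are too short for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:short}
Let $N=2$, $n\ge3$ and $h>0$. Some depth-$p$ state \eqref{eq:state} is a ground state of $H(h)$ if and only if $p\ge\lfloor n/2\rfloor$.
\end{theorem}

Sufficiency for even $n$ is Jiang's theorem \cite{Jiang}. What we add is the frustrated case of odd $n$, and necessity. Together, the two theorems give the optimum on the ring of disagrees for all $n\ge3$, $p\ge1$ and $h>0$.

\section{The proof}\label{sec:proof}

We first write the energy as the integral of one polynomial against $\mu$. The rule \eqref{eq:lobatto} then gives \eqref{eq:main} as a lower bound, with equality when $p$ auxiliary spins are all steered to their ground states. We show that this steering is possible whenever $|q|$ takes its maximum on $[-1,1]$ at the endpoints, and then verify that it does.

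\subsection{The Onsager symmetry}\label{sec:symmetry}

\paragraph{The Dolan--Grady relations.}
The generators satisfy \cite{DG,vGR}
\begin{equation}\label{eq:DG}
 [H_C,[H_C,[H_C,B]]]=16[H_C,B],\qquad [B,[B,[B,H_C]]]=16[B,H_C].
\end{equation}
Indeed, $B$ changes one letter at a time, and this changes $C$ by $0$ or $\pm1$. So $B$ connects only eigenvalues of $H_C$ that differ by $0$ or $\pm4$, which is the first relation. For the second, write
\begin{equation}\label{eq:Cmod}
 C=\frac1N\sum_j\big((s_{j+1}-s_j)\bmod N\big).
\end{equation}
Each term commutes with the simultaneous shift of its two letters. It therefore conserves $\kappa_j+\kappa_{j+1}$ modulo $N$ and changes $R$ by $0$ or $\pm1$.

\paragraph{The loop algebra.}
Let $\Ons$ be the Lie algebra of matrix functions of $k$ of the form
\begin{equation}
 \begin{pmatrix}f_1(x)&f_2(x)\sin k\\ f_3(x)\sin k&-f_1(x)\end{pmatrix},\qquad f_1,f_2,f_3\in\mathbb C[x].
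\end{equation}
It contains
\begin{equation}
 \tau_0=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
 \tau_1=\begin{pmatrix}\cos k&\sin k\\ \sin k&-\cos k\end{pmatrix},\qquad A=\tau_1+h\tau_0 .
\end{equation}
We use the following theorem of Davies and Roan \cite{Davies,DateRoan}: \emph{$\Ons$ is the Onsager algebra, that is, the Lie algebra presented by the generators $2\tau_0,2\tau_1$ and the two relations \eqref{eq:DG}.} The form in Sec.~2 of \cite{DateRoan} becomes ours on setting the loop variable to $e^{ik}$ and making a constant change of basis. Hence there is a representation $\rho$ of $\Ons$ with
\begin{equation}
 \rho(2\tau_0)=B,\qquad\rho(2\tau_1)=-H_C,\qquad \rho(2A)=-H(h).
\end{equation}

\paragraph{Reduction to one spin.}
Given the angles, define
\begin{equation}\label{eq:psi}
 \psi(k)=e^{-2i\beta_p\tau_0}e^{2i\gamma_p\tau_1}\cdots e^{-2i\beta_1\tau_0}e^{2i\gamma_1\tau_1}\binom10,\qquad F=\psi^\dagger A\psi .
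\end{equation}

\begin{lemma}\label{lem:reduction}
Let $B$ and $H_C$ be Hermitian matrices satisfying \eqref{eq:DG}. Suppose that the largest eigenvalue $2m>0$ of $B$ is simple, with unit eigenvector $|\Omega\rangle$. For $f\in\mathbb C[x]$ put $\Lambda(f)=\langle\Omega|\rho(f\tau_0)|\Omega\rangle/m$. Then $\Lambda(1)=1$, $F$ is a polynomial in $x$, and
\begin{equation}\label{eq:energy}
 \langle\bm\gamma,\bm\beta|H(h)|\bm\gamma,\bm\beta\rangle=-2m\,\Lambda(F).
\end{equation}
Moreover, for every $X\in\Ons$, as formal power series in $u$,
\begin{equation}\label{eq:gauss}
 \log\langle\Omega|e^{u\rho(X)}|\Omega\rangle=m\,\Lambda\big(\log (e^{uX})_{11}\big).
\end{equation}
\end{lemma}

\begin{proof}
If $X_+\in\Ons$ is strictly upper triangular, then $\rho(X_+)$ raises $B$ by $4$ and so annihilates $|\Omega\rangle$. Likewise $\langle\Omega|\rho(X_-)=0$ for strictly lower triangular $X_-$. The operator $\rho(f\tau_0)$ commutes with $B$, so $|\Omega\rangle$ is an eigenvector of it, with eigenvalue $m\Lambda(f)$. Therefore $\langle\Omega|\rho(X)|\Omega\rangle=m\Lambda(X_{11})$ for all $X\in\Ons$.

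Since $(\mathrm{ad}\,\tau_j)^3=4\,\mathrm{ad}\,\tau_j$, conjugation by $e^{i\alpha\tau_j}$ is a polynomial in $\mathrm{ad}\,\tau_j$. It preserves $\Ons$, and $\rho$ carries it to conjugation by $e^{i\alpha\rho(\tau_j)}$. Applying this to the $2p$ gates gives \eqref{eq:energy}.

Finally, Gaussian elimination gives $e^{uX}=e^{X_-}e^{g\tau_0}e^{X_+}$ with $g=\log(e^{uX})_{11}$ and all three exponents in $u\,\Ons[[u]]$. By the Baker--Campbell--Hausdorff formula, this is an identity between Lie brackets at each order in $u$. It thus remains true after applying $\rho$ to the exponents, and its expectation value is \eqref{eq:gauss}.
\end{proof}

\subsection{The density of modes}

\begin{lemma}\label{lem:moments}
For the model \eqref{eq:model}, $\Lambda(f)=\int f\,d\mu$ whenever $\deg f\le n-1$.
\end{lemma}

\begin{proof}
Take $X=\tau_1$ in \eqref{eq:gauss}, so that $\rho(X)=2C-m$. By \eqref{eq:Cmod}, $\langle\Omega|e^{2uC}|\Omega\rangle=N^{-n}\operatorname{tr}T^n$, where $T$ is a circulant matrix with eigenvalues $\sum_{s=0}^{N-1}\omega^{js}e^{2us/N}$. The eigenvalue with $j=0$ is $e^{u(N-1)/N}\sinh u/\sinh(u/N)$, and the others are $O(u)$. Hence
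\begin{equation}\label{eq:cumulants}
 \frac{N-1}{N}\,\Lambda\big(\log(\cosh u+x\sinh u)\big)=\log\frac{\sinh u}{N\sinh(u/N)}+O(u^n).
\end{equation}
The coefficient of $u^j$ in $\log(\cosh u+x\sinh u)$ has degree exactly $j$ in $x$, for $j\ge1$. So \eqref{eq:cumulants} and $\Lambda(1)=1$ determine $\Lambda$ up to degree $n-1$, and it suffices to show that $\mu$ satisfies \eqref{eq:cumulants}.

Put $\xi=\sin^2(k/2)$ and $z=1-e^{-2u}$, so that $\cosh u+x\sinh u=e^u(1-z\xi)$. The Beta integral $\int(1-z\xi)^{-1}d\mu_a=(1-z)^{-a}$ gives
\[
 \frac{d}{du}\int\log(\cosh u+x\sinh u)\,d\mu_a=1-2\,\frac{e^{2ua}-1}{e^{2u}-1}.
\]
Summing over $a=1/N,\dots,(N-1)/N$ and dividing by $N$ yields $\coth u-N^{-1}\coth(u/N)$. This is the derivative of the logarithm on the right of \eqref{eq:cumulants}, and both sides vanish at $u=0$.
\end{proof}

\subsection{The reachable states}

Let $v_j(k)=(\cos jk,\sin jk)^{T}$ for $j\in\mathbb Z$. These functions are linearly independent, and
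\begin{equation}\label{eq:v}
 \tau_0v_j=v_{-j},\qquad\tau_1v_j=v_{1-j},\qquad v_j^{T}v_l=\cos(j-l)k .
\end{equation}
Let $V_d$ be the complex span of the $v_j$ with $-\lfloor d/2\rfloor\le j\le\lceil d/2\rceil$. The next lemma is the layer-stripping theorem of QSP \cite{GSLW,Haah}. We include the proof because we need its uniqueness statement.

\begin{lemma}\label{lem:qsp}
Up to a constant phase, the functions \eqref{eq:psi} are exactly the $\psi\in V_{2p}$ with $\|\psi(k)\|=1$ for all $k$. If $\psi\notin V_{2p-1}$, its angles are unique modulo $\pi/2$.
\end{lemma}

\begin{proof}
The $d$th gate is generated by $\tau=\tau_{d\bmod2}$, which reverses the list of basis vectors of $V_d$. So the state after $d$ gates lies in $V_d$.

Conversely, let $\psi\in V_d$ have unit norm, with $d\ge1$. Let $c$ be its coefficient on the basis vector outside $V_{d-1}$, which is at one end of the list, and let $c'$ be its coefficient at the other end. The coefficient of $\cos dk$ in $\|\psi\|^2$ is $2\operatorname{Re}(c\,\bar c')$, and it must vanish. Thus $c$ and $ic'$ are linearly dependent over $\mathbb R$, and some real $\alpha$ satisfies $c\cos\alpha+ic'\sin\alpha=0$. This equation says that $e^{i\alpha\tau}\psi\in V_{d-1}$, and induction gives the angles.

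If $c\ne0$, then $\alpha$ is unique modulo $\pi$. The rotation preserves $|c|^2+|c'|^2$, so the new coefficient at the other end is nonzero, and uniqueness continues at the next step.
\end{proof}

\subsection{The steering condition}

Since $\psi\in V_{2p}$ and $A\psi\in V_{2p+1}$, \eqref{eq:v} bounds the degree of $F$. The eigenvalues of $A$ are $\pm\eps$, and at $k=0,\pi$ all the gates are diagonal. Therefore
\begin{equation}\label{eq:Fprops}
 \deg F\le2p+1,\qquad F\le\eps\ \text{ on }[-1,1],\qquad F(\pm1)=h\pm1 .
\end{equation}
For $n\ge2p+2$, Lemmas~\ref{lem:reduction} and \ref{lem:moments} and the rule \eqref{eq:lobatto} now give the exact decomposition
\begin{equation}\label{eq:decomp}
 \frac{\langle H(h)\rangle}{2m}=-2\lambda h-\sum_{\ell=1}^p\lambda_\ell\,\eps(x_\ell)+\sum_{\ell=1}^p\lambda_\ell\,\big[\eps(x_\ell)-F(x_\ell)\big].
\end{equation}
For $N=2$ and $h=0$ this is the decomposition of \cite{MFS}. Every term of the last sum is nonnegative. So \eqref{eq:main} is a lower bound, and it is attained precisely when
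\begin{equation}\label{eq:steer}
 F(x_\ell)=\eps(x_\ell),\qquad\ell=1,\dots,p .
\end{equation}
We solve this system for a general set of nodes.

\begin{lemma}\label{lem:steer}
Let $h\ne0$ and $p\ge1$, let $x_1,\dots,x_p\in(-1,1)$ be distinct, and put
\[
 D(x)=\prod_{\ell=1}^p\Big(\frac{x-x_\ell}{1+x_\ell}\Big)^2 .
\]
Suppose that $D\le1$ on $[-1,1]$. If $h<0$, suppose also that $D(1)=1$. Then some depth-$p$ angles satisfy \eqref{eq:steer}. If $h>0$, exactly $2^p$ angle sets do.
\end{lemma}

The next three subsections prove the lemma. The existence part follows Jiang \cite{Jiang}, who treated the zeros of the Chebyshev polynomial $T_p$: he factored a nonnegative polynomial in the energy variable, and obtained that polynomial from Hermite interpolation with an integral remainder. We extend this construction to general nodes and show that it produces all solutions.

\subsection{The keystone}\label{sec:keystone}

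Until the end of Sec.~\ref{sec:count} we regard polynomials in $x$ as polynomials in $y=\eps^2=1+h^2+2hx$. The interval $-1\le x\le1$ becomes the \emph{band} $\delta^2\le y\le\Delta^2$, where $\delta=|1-|h||$ and $\Delta=1+|h|$. The nodes become $y_1,\dots,y_p$. Put
\begin{equation}
 L(y)=A_{11}=h+x=\frac{y+h^2-1}{2h},\qquad\text{so that}\qquad y-L(y)^2=1-x^2 .
\end{equation}

By \eqref{eq:v} and $h\neq0$, the vector $A^dv_0$ lies in $V_d$ but not in $V_{d-1}$. Each $\psi\in V_{2p}$ is therefore $\varphi(A)v_0$ for a unique complex polynomial $\varphi$ of degree at most $2p$, and $\psi\notin V_{2p-1}$ exactly when $\deg\varphi=2p$. Inside the band, $v_0$ has weights $(\eps\pm L)/2\eps$ on the two eigenvectors of $A$. Hence
\[
 \eps\,\|\psi\|^2\pm\psi^\dagger A\psi=(\eps\pm L)\,|\varphi(\pm\eps)|^2 .
\]
For a given real polynomial $F$, the two conditions $\|\psi\|\equiv1$ and $\psi^\dagger A\psi\equiv F$ are thus equivalent to the single polynomial identity
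\begin{equation}\label{eq:keystone}
 |\varphi(E)|^2=\Phi(E):=\frac{E+F(E^2)}{E+L(E^2)},\qquad E\in\mathbb R .
\end{equation}
A polynomial that is nonnegative on $\mathbb R$ is the squared modulus of a polynomial of half its degree. By Lemma~\ref{lem:qsp}, \emph{$F$ is produced by depth-$p$ angles if and only if $\Phi$ is a polynomial of degree at most $4p$ that is nonnegative on $\mathbb R$.}

\subsection{Constructing the polynomial}

\paragraph{An integral formula.}
Let $S(y)$ be the affine function that agrees with $\sqrt y$ at the two band edges. The elementary integral $\int_0^\infty\sqrt t\,dt/[(t+a^2)(t+b^2)]=\pi/(a+b)$ gives
\begin{equation}\label{eq:secant}
 \sqrt y-S(y)=(y-\delta^2)(\Delta^2-y)\int_0^\infty\frac{d\nu(t)}{y+t},\qquad
 d\nu(t)=\frac{\sqrt t\,dt}{\pi(t+\delta^2)(t+\Delta^2)} .
\end{equation}
This holds for $y>0$, and also for $y=0$ if $\delta>0$. The measure $\nu$ is finite.

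The hypotheses give $D=1$ at the lower band edge, and at the upper edge too if $h<0$. All zeros of $D$ lie inside the band. Hence $D>1$ below the band, and also above it if $h<0$. Define
\begin{equation}\label{eq:Fdef}
 F(y)=S(y)-D(y)\,[S(y)-L(y)]+(y-\delta^2)(\Delta^2-y)\int_0^\infty\Big[1-\frac{D(y)}{D(-t)}\Big]\frac{d\nu(t)}{y+t}.
\end{equation}
The integrand is a polynomial in $y$ of degree $2p-1$ whose coefficients are bounded in $t$. So $F$ is a real polynomial of degree at most $2p+1$.

At each band edge either $D=1$ or $S=L$, so $F=L$ there. The denominator of $\Phi$ has the two simple zeros $E=-h\pm1$, whose squares are the band edges. Thus $\Phi$ is a polynomial of degree at most $4p$.

\paragraph{Two identities.}
Let $\theta(y)$ be the mean of $1/D(-t)$ under the probability measure proportional to $d\nu(t)/(y+t)$. Then $0<\theta<1$. Substituting \eqref{eq:secant} into \eqref{eq:Fdef} gives
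\begin{align}
 \sqrt y-F&=D\,\big[\theta\,(\sqrt y-L)+(1-\theta)(S-L)\big],\label{eq:A}\\
 F-L&=(1-D)(\sqrt y-L)+D\,(1-\theta)(\sqrt y-S).\label{eq:B}
\end{align}

\paragraph{Inside the band.}
Here $|L|<\sqrt y$, $L\le S<\sqrt y$ and $0\le D\le1$. Equation~\eqref{eq:B} gives $F\ge L$. Together with \eqref{eq:A}, this yields
\begin{equation}\label{eq:inside}
 \Phi(\sqrt y)\ge1,\qquad
 \Phi(-\sqrt y)=D\Big[\theta+(1-\theta)\frac{S-L}{\sqrt y-L}\Big]\ge D\theta\ge0 .
\end{equation}

\paragraph{Outside the band.}
On each of the intervals $0\le y<\delta^2$ and $y>\Delta^2$ we have $S>\sqrt y$ and $|L|>\sqrt y$, so $L$ has constant sign there.

Suppose first that $L<0$ on the interval. Above the band this happens only for $h<0$, so in either case $D>1$. Then \eqref{eq:B} gives $F<L<-\sqrt y$.

Suppose next that $L>0$. Then $L=S$ at the adjacent band edge and $L\le S$ at the other edge. Both functions are affine, so $L\ge S$ on the interval, and \eqref{eq:A} gives $F>\sqrt y$.

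In both cases the numerator and denominator of $\Phi(\pm\sqrt y)$ have the sign of $L$, so $\Phi(\pm\sqrt y)>0$.

By continuity, $\Phi\ge0$ on $\mathbb R$, so $F$ is produced by depth-$p$ angles. By \eqref{eq:A} it satisfies \eqref{eq:steer}. This proves the existence part of Lemma~\ref{lem:steer}.

\subsection{Counting the solutions}\label{sec:count}

Let $h>0$. By \eqref{eq:Fprops}, any depth-$p$ polynomial that satisfies \eqref{eq:steer} is tangent to $\eps$ at the nodes and has prescribed values at the two edges. These $2p+2$ Hermite conditions determine it, so it equals \eqref{eq:Fdef}. It remains to count the factorizations \eqref{eq:keystone}.

\paragraph{The degree.}
As $y\to\infty$, $\theta$ tends to a limit $\theta_\infty\in(0,1)$. The bracket in \eqref{eq:A}, divided by $y$, tends to $(1-\theta_\infty)/(\delta+\Delta)-1/(2h)$. This is nonzero because $\delta+\Delta\ge2h$. Hence $\deg F=2p+1$ and $\deg\Phi=4p$.

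\paragraph{The real zeros.}
We have seen that $\Phi(E)>0$ when $E^2$ is outside the band. At a nonzero band edge the same follows from \eqref{eq:inside} by continuity. If $\delta=0$, then $F(0)=L(0)=0$ and $\Phi(0)=1$. By \eqref{eq:inside}, the real zeros of $\Phi$ are therefore the $p$ points $-\sqrt{y_\ell}$, each exactly double. This leaves $2p$ nonreal zeros.

\paragraph{The nonreal zeros are simple.}
The real polynomial
\[
 Q(y)=2yF'(y)-F(y)=2y^{3/2}\,\frac{d}{dy}\frac{F(y)}{\sqrt y}
\]
has degree $2p+1$. The function $F/\sqrt y$ equals $1$ at the $p+1$ points $y_1,\dots,y_p,\Delta^2$, and it has a local maximum at each $y_\ell$. So $Q$ vanishes at the $p$ nodes and, by Rolle's theorem, at $p$ other real points. Its one remaining zero must be real as well.

A multiple zero $E$ of $\Phi$ satisfies $E+F(E^2)=0$ and $1+2EF'(E^2)=0$, and these imply $Q(E^2)=0$. Then $E^2$ is real, and hence so is $E=-F(E^2)$.

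The nonreal zeros thus form $p$ distinct conjugate pairs. A factor $\varphi$ takes each real zero once and one zero from each pair, so there are $2^p$ factors up to a phase. Each has degree $2p$, and by Lemma~\ref{lem:qsp} each corresponds to exactly one angle set. This completes the proof of Lemma~\ref{lem:steer}. \qed

\subsection{Bounding the node polynomial}

We return to the variable $x$. For the Gauss--Lobatto nodes, $D=q^2/q(-1)^2$, and $D(1)=1$ because $\mu$ is even. We must show that $|q(x)|\le|q(1)|$ on $[-1,1]$. For $N=2$ this is the inequality $|\sin(p+1)k|\le(p+1)|\sin k|$. For general $N$ we use Wilson's matrix argument for nonnegative expansions \cite{Wilson}.

\paragraph{Convexity of the cosine moments.}
Fix $a\in(0,1)$, and put $b=1-2a$ and $c_j=\int\cos jk\,d\mu_a$. The function $g(w)=\big(\frac{1+w}{1-w}\big)^b=\sum_jg_jw^j$ satisfies $d\mu_a=\operatorname{Re}g(e^{ik})\,dk/\pi$, and its singularities are integrable because $|b|<1$. So $c_0=1$ and $c_j=g_j/2$ for $j\ge1$. Deform the contour in Cauchy's formula onto the real cuts $|w|\ge1$ and set $t=1/w$. This gives
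\[
 g_j=\frac{\sin\pi b}{\pi}\int_{-1}^1t^{j-1}\Big(\frac{1+t}{1-t}\Big)^b dt,\qquad j\ge1 .
\]
For even $j\ge2$ it follows that
\[
 c_j=\frac1\pi\int_0^1t^{j-1}\,\sin(\pi b)\,\sinh(2b\operatorname{artanh}t)\,dt .
\]
The integrand is nonnegative, so $c_{j-2}-2c_j+c_{j+2}\ge0$ for even $j\ge4$. For $j=2$, the Taylor series of $g$ gives $c_2=b^2$ and $c_4=(2b^2+b^4)/3$, so
\[
 c_0-2c_2+c_4=\tfrac13(1-b^2)(3-b^2)>0 .
\]

Now let $W_j=\int\cos jk\,\sin^2k\,d\mu$. For odd $j$ this vanishes by symmetry. For even $j\ge2$ it is the average over $a$ of $-\frac14(c_{j-2}-2c_j+c_{j+2})$. Hence $W_j\le0$ for all $j\ge1$.

\paragraph{A nonnegative expansion.}
The Gram matrix
\[
 \Gamma_{jl}=\int\cos jk\,\cos lk\,\sin^2k\,d\mu=\tfrac12\big(W_{j+l}+W_{|j-l|}\big),\qquad0\le j,l\le p,
\]
is positive definite and has nonpositive off-diagonal entries. For large $\eta$, the series $\Gamma^{-1}=\eta^{-1}\sum_{r\ge0}(I-\Gamma/\eta)^r$ converges and shows that $\Gamma^{-1}$ has nonnegative entries. The polynomial $\sum_j(\Gamma^{-1})_{jp}\cos jk$ is orthogonal to all polynomials of degree less than $p$, so it is a nonzero multiple of $q$. Its coefficients are nonnegative, so its modulus is largest at $k=0$. Therefore $D\le1$ on $[-1,1]$.

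Lemma~\ref{lem:steer} and \eqref{eq:decomp} now prove Theorem~\ref{thm:main} for $h\ne0$. Both sides of \eqref{eq:main} are continuous in $h$, which covers $h=0$. \qed

\subsection{The depth laws}

\paragraph{Proof of Corollary~\ref{cor:ising}.}
Put $M=2p+2$, and let $\hat\eps_j$ be the Fourier coefficients of $\eps(\cos k)=|h+e^{ik}|$. The right side of \eqref{eq:ising} is minus the mean of this function over the $M$th roots of unity, with the value $|h-1|$ at $k=\pi$ replaced by $h-1$. Hence
\[
 \En_p^*(h)-\En_\infty(h)=\frac{\max(1-h,0)}{p+1}-2\sum_{j\ge1}\hat\eps_{jM}.
\]
For $h>0$ put $r=\min(h,1/h)$. Expanding $(1+re^{ik})^{1/2}(1+re^{-ik})^{1/2}$ gives
\[
 \hat\eps_M=\max(1,h)\,r^M\sum_{l\ge0}\binom{1/2}{l}\binom{1/2}{l+M}r^{2l}.
\]
The ratio $\binom{1/2}{l+M}/\binom{1/2}{M}$ has modulus at most $1$ and tends to $(-1)^l$. Also $\binom{1/2}{M}\sim-1/(2\sqrt\pi M^{3/2})$ for even $M$. For $r<1$, dominated convergence gives
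\[
 \hat\eps_M\sim-\frac{\max(1,h)\sqrt{1-r^2}}{2\sqrt\pi}\,\frac{r^M}{M^{3/2}} .
\]
This proves the first and third lines of \eqref{eq:laws}; at $h=0$ the Fourier terms vanish. At $h=1$ we have $\En_\infty=-4/\pi$, and the bracket in \eqref{eq:ising} is $1+2\sum_{\ell=1}^p\cos(\ell\pi/M)=\cot(\pi/2M)$. This gives the second line.

For the variants, note that the proof of Theorem~\ref{thm:main} for $N=2$ uses only the hypotheses of Lemma~\ref{lem:reduction} and the expansion $\langle\Omega|e^{-uH_C/2}|\Omega\rangle=\cosh^n(u/2)+O(u^n)$. For the ferromagnet this expectation is $\cosh^n(u/2)+\sinh^n(u/2)$.

For the ordered start, take $B=\sum_j\sigma^z_j\sigma^z_{j+1}$ and $H_C=-\sum_j\sigma^x_j$, and work in each eigenspace of $\prod_j\sigma^x_j$. Lemma~\ref{lem:reduction} applies there with $|\Omega\rangle=(|0\cdots0\rangle\pm|1\cdots1\rangle)/\sqrt2$, and the expectation is $\cosh^n(u/2)\pm\sinh^n(u/2)$. The two sectors therefore have the same energy function, which is also that of the initial state $|0\cdots0\rangle$. The target is $h(H_C-h^{-1}B)$, and the claim follows. \qed

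\paragraph{Proof of Corollary~\ref{cor:descents}.}
By \eqref{eq:Cmod}, $C\le m$, with equality for $s_j=-j\bmod N$. At $h=0$, Theorem~\ref{thm:main} gives $1-2r_p^*=-\sum_\ell\lambda_\ell=2\lambda-1$. Next, \eqref{eq:lobatto} shows that
\[
 \lambda=\min\Big\{\int\tfrac12(1-x)f(x)^2\,d\mu:\ f\in\mathbb R[x],\ \deg f\le p,\ f(-1)=1\Big\},
\]
the minimum being attained at $f=q/q(-1)$. The density $d\mu/dx$ lies between two positive multiples of $(1-x^2)^{1/N-1}$, with constants depending only on $N$. For a Jacobi weight $(1-x)^{a}(1+x)^{b}$ with $a,b>-1$, the least integral of $f^2$ under the same constraints is $\Theta(p^{-2b-2})$ \cite{Szego}. Taking $a=1/N$ and $b=1/N-1$ gives $\lambda=\Theta(p^{-2/N})$. \qed

\subsection{Short rings}

We finally prove Theorem~\ref{thm:short}. Let $k_j=(2j-1)\pi/n$ for $j=1,\dots,n$. For $N=2$,
\[
 \langle\Omega|e^{-uH_C/2}|\Omega\rangle^2=\Big[\cosh^n\tfrac u2+\big(-\sinh\tfrac u2\big)^n\Big]^2
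 =\prod_{j=1}^n\Big|\cosh\tfrac u2+e^{ik_j}\sinh\tfrac u2\Big|^2=\prod_{j=1}^n(\cosh u+\cos k_j\sinh u).
\]
By \eqref{eq:gauss}, $\Lambda(f)=\frac1n\sum_jf(\cos k_j)$ for every polynomial $f$. So $\langle H(h)\rangle=-\sum_jF(\cos k_j)$ at every depth.

Taking $X=A$ in \eqref{eq:gauss} gives $\langle\Omega|e^{-uH(h)/2}|\Omega\rangle^2=\prod_j(e^{uA(k_j)})_{11}$, an identity between entire functions of $u$. The off-diagonal entries of $H(h)$ are nonpositive, so it has a ground state with nonnegative entries, which overlaps $|\Omega\rangle$. Letting $u\to\infty$ recovers the familiar ground-state energy $-\sum_j\eps(\cos k_j)$, where for odd $n$ the value of $\eps$ at $k_j=\pi$ is replaced by $h-1=F(-1)$. Hence the QAOA state is a ground state exactly when $F=\eps$ at the $p_0=\lfloor n/2\rfloor$ nodes $\cos k_1,\dots,\cos k_{p_0}$.

For these nodes,
\[
 D=\cos^2(nk/2)\quad(n\text{ even}),\qquad D=\frac{\cos^2(nk/2)}{n^2\cos^2(k/2)}\quad(n\text{ odd}).
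\]
In both cases $D\le1$, so Lemma~\ref{lem:steer} supplies angles at depth $p_0$. Any further angles can be set to zero.

Conversely, suppose that a ground state is reached with $p<p_0$. By \eqref{eq:Fprops}, $\eps-F$ has a double zero at each node and a zero at $x=1$. It thus has at least $2p+3$ zeros in $(-1,1]$, counted with multiplicity. By Rolle's theorem, its derivative of order $2p+2$ vanishes somewhere in that interval. That derivative equals $\eps^{(2p+2)}$, which has no zero for $h>0$. This is a contradiction. \qed

\section{Conclusion}

On rings of $n\ge2p+2$ sites, the optimal depth-$p$ energy of the Ising and superintegrable chiral Potts chains is the Gauss--Lobatto sum \eqref{eq:main}, at every field. For $h>0$ it is attained by exactly $2^p$ angle sets, all of which can be computed by factoring $\Phi$ and stripping layers. For qubits this settles Conjecture~\ref{conj}.

The proof accounts for the three depth laws in \eqref{eq:laws}. The circuit cannot rotate the endpoint mode $k=\pi$. For $0\le h<1$ that mode starts in its excited state and costs its quadrature weight, of order $1/p$. For $h\ge1$ only the quadrature error remains, which is of order $p^{-2}$ when the dispersion has a kink and exponentially small when it is analytic.

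The use of QSP comes from \cite{Kol,Marwaha}, and the factorization in the energy variable from \cite{Jiang}. The ingredients added here are the quadrature bound, the extension to $N\ge3$ through the Onsager algebra, and the exact count of the optima. For $N\ge3$ we have determined the optimum of the ansatz, and we do not claim that it tends to the ground-state energy at every field. We also leave open the number of optima for $h<0$, and the rings with $N\ge3$ and $n<2p+2$.

\end{document}
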